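\documentclass[11pt]{article}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\setenumerate{label=(\alph*)}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Hs}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ao}{\mathbf A}
\newcommand{\So}{\mathbf S}
\newcommand{\Po}{\mathbf P}
\newcommand{\Wo}{\mathbf W}
\newcommand{\nn}{\boldsymbol\Phi}
\newcommand{\reg}{\mathcal R}
\newcommand{\risk}{\mathcal L}
\newcommand{\tube}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
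\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Data-driven Morozov regularization with trained output layers:
two heads converge, one head can fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven Morozov regularization minimizes the residual of a trained network over all signals that fit the data. Its theory takes the network as given and leaves open whether training brings the minimizer close to the unknown signal. We answer this question when a dense output layer (a head) is trained on fixed Lipschitz features by gradient descent from Gaussian initialization. Train the head twice, independently, and average the two squared residuals. If some bounded reference head fits the training set and separates the true signal from its data-consistent competitors, then the reconstruction error is bounded by the tolerance of this separation plus the residual at the true signal. The constant depends on neither the discretization nor the width. We apply this to compact operators, truncated SVD training, and networks with a skip connection, a low-resolution Fourier branch and an arbitrary Lipschitz backbone. For suitable parameters we obtain convergence in probability to unseen signals from every compact class on which the operator is injective, and the rate $O(\delta)$ on smooth manifolds on which the problem is Lipschitz stable. With a single head, the error bound and the rate are false. For a sinusoidal backbone, fixed training signals and a quadratic additional penalty, refining the discretization drives every reconstruction close to the classical minimum norm solution, which ignores the training set.
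\end{abstract}

\section{Introduction}

Let $\Ao\colon\X\to\Y$ be a bounded linear operator between real separable Hilbert spaces. We want to recover a signal $x$ from data $y_\delta$ with
\begin{equation}\label{eq:ip}
 \norm{\Ao x-y_\delta}\le\delta .
\end{equation}
If $\Ao$ has a kernel or small singular values, then \eqref{eq:ip} admits signals far from $x$, and prior information has to decide between them \cite{EHN}. In many applications this information is available only through examples $x_1,\dots,x_N$ from an unknown signal class.

\subsection{Morozov regularization with a learned regularizer}

Haltmeier, Kowar and Tiefenthaler \cite{HKT} combine the residual method \cite{GHS} with the regularizer of the network Tikhonov (NETT) approach \cite{NETT}. A network $\nn$ is fitted by least squares so that it maps each $x_i$, and truncated SVD reconstructions of $x_i$ from noisy data, to $x_i$. Data-driven Morozov (DD-Morozov) regularization then solves
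\begin{equation}\label{eq:dd}
 \min_z\ \norm{\nn(z)-z}^2+\lambda\,\mathcal Q(z)
 \quad\text{s.t.}\quad \norm{\Ao z-y_\delta}\le\delta ,
\end{equation}
where $\mathcal Q$ is coercive, for example $\mathcal Q=\norm{\cdot}^2$. They prove weak convergence if the networks converge as $\delta\to0$, and strong convergence if in addition the limiting problem has a unique solution at which the regularizer is totally nonlinear. How training can secure such hypotheses is left open in \cite{HKT}.

Behind this lies a more basic question. The limit in \cite{HKT} minimizes the limiting regularizer among the solutions of the exact equation, and it need not be the signal that produced the data. Training controls the residual $\nn-\Id$ at finitely many points, whereas \eqref{eq:dd} searches the whole feasible set. One spurious near-zero of the residual can spoil the reconstruction, however small the training and test losses are. Does training exclude such points?

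\subsection{Regularizers with two heads}

We study networks $\nn(z)=z+W\phi(z)$ on a discretization space of dimension $d$. The map $\phi$ collects the hidden layers. It is fixed and Lipschitz, and may have any depth and width. The dense output layer $W$, called the \emph{head}, is trained by gradient descent from a Gaussian initial value. We compare \eqref{eq:dd} with the variant in which the head is trained twice, from independent initial values, and the two squared residuals are averaged. We take $\mathcal Q=\norm{\cdot}^2$ and consider global minimizers.

\begin{enumerate}
\item \emph{Error estimate} (Theorem~\ref{thm:oracle}). Suppose that some bounded head separates $x$ from the other data-consistent signals up to a tolerance $e$, and that its training loss is small compared with the inverse training time. This head need not be known. With two trained heads, the reconstruction error is then, with high probability, at most a constant times $e+\res(x)+\sqrt\lambda\norm x$. Here $\res(x)$ is the root mean square residual at the true signal. The constant is independent of $d$ and of the width.

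\item \emph{Convergence and rates} (Theorems~\ref{thm:conv} and \ref{thm:rate}). Let $\Ao$ be compact, use the training pairs of \cite{HKT}, and let $\phi$ consist of a skip connection, a low-resolution Fourier branch and any Lipschitz backbone. For suitable parameters, two heads recover unseen signals from every compact class on which $\Ao$ is injective, in probability and uniformly in $d$. On a smooth manifold on which the problem is Lipschitz stable, the error is $O(\delta)$, with sample size and training time polynomial in $1/\delta$.

\item \emph{Failure of one head} (Theorem~\ref{thm:one}). In the setting of the rate theorem, take one head, $\lambda>0$ and a wide sinusoidal backbone of large but fixed frequency. As $d\to\infty$ with the training signals fixed, all reconstructions enter a prescribed neighborhood of the classical minimum norm solution. Kernel components of the signal are therefore lost, although two heads on the same features recover them.
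\end{enumerate}

A dimension count explains the difference. In directions of feature space that the training set does not explore, gradient descent leaves the weights random. With one head, a spurious zero then has to solve $d$ random equations in $d$ unknowns, and a compact operator constrains only a few of the unknowns. With two heads there are $2d$ equations.

\paragraph{Earlier work:}
The analyses of NETT and its variants \cite{NETT,aNETT,AH,HKT} impose conditions on the trained network. For adversarial regularizers, the distance to the signal class is an optimizer of the population objective under a projection hypothesis \cite{Lunz}, but not necessarily the only one \cite{Shumaylov}. Source conditions are promoted during training in \cite{MSB}, and statistical guarantees for supervised learning of quadratic and sparsity penalties are proved in \cite{Alberti1,Alberti2}. See \cite{MN} for a recent overview. We know of no earlier recovery guarantee for the global minimizers of a non-convex residual regularizer that is derived from gradient training on finitely many examples.

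Several of our ideas come from other areas. Random initial weights serve to detect novel inputs in \cite{Osband,Burda,Ciosek}, and the Gaussian description of a trained linear model appears in \cite{Lee}. Distances in feature space are used to estimate supports in \cite{DRT}. What \eqref{eq:dd} requires in addition is a lower bound for the random residual that holds at all feasible points at once. Our Lemma~\ref{lem:small} provides it, as a dimension-free quantitative form of the classical fact that a smooth random field with more components than variables has no zeros \cite{AW}. The negative result leads to random systems of equations of the kind studied in \cite{MS}. We treat them by the second moment method and amplify the probability by concentration, a device due to Frieze \cite{Frieze}.

\subsection{Outline}

Section~\ref{sec:theory} describes the trained heads and proves the error estimate. Section~\ref{sec:appl} applies it to truncated SVD training and shows that one head can fail. Section~\ref{sec:summary} summarizes the results.

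\section{Theory}\label{sec:theory}

Throughout, $\X_d\subseteq\X$ is a subspace of dimension $d$, identified with $\R^d$, and $\phi\colon\X_d\to\Hs$ is a Lipschitz map into a separable Hilbert space. Networks of finite width have $\dim\Hs<\infty$. A \emph{Gaussian matrix with $q$ rows} is a matrix $\Xi$ acting on $\Hs$ with independent $N(0,1/q)$ entries, so that $\E\norm{\Xi w}^2=\norm w^2$. If $\dim\Hs=\infty$, its rows are understood as Gaussian processes on $\Hs$, and for Lipschitz $\psi$ we take the continuous version of $z\mapsto\Xi\psi(z)$. We write $\norm{\cdot}$ for operator norms and $\norm{\cdot}_{\rm HS}$ for Hilbert--Schmidt norms.

In this section only the initial weights are random. In particular, $\phi$ may have been pretrained on the same data in any way.

\subsection{Training dynamics}

Let $(z_i,x_i)$, $i=1,\dots,n$, be pairs of inputs and targets in $\X_d$. Put
\[
 \nn_W(z)=z+W\phi(z),\qquad
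 \risk(W)=\frac1n\sum_{i=1}^n\norm{\nn_W(z_i)-x_i}^2 .
\]
Starting from a Gaussian matrix with $d$ rows, we perform $t/\gamma$ steps $W\mapsto W-\frac\gamma2\nabla\risk(W)$, where $\gamma\max_i\norm{\phi(z_i)}^2\le1$. We call $t$ the \emph{training time}. Let $W_1,\dots,W_J$ be the results of $J\in\{1,2\}$ independent runs, and let $\Wo w=J^{-1/2}(W_1w,\dots,W_Jw)$. For $\lambda\ge0$ we define
\[
 \reg(z)=\frac1J\sum_{j=1}^J\norm{\nn_{W_j}(z)-z}^2+\lambda\norm z^2
 =\norm{\Wo\phi(z)}^2+\lambda\norm z^2
\]
and consider
\begin{equation}\label{eq:morozov}
 \min_{z\in\X_d}\reg(z)\quad\text{s.t.}\quad\norm{\Ao z-y_\delta}\le\delta .
\end{equation}

Let $F$ and $R$ have the columns $\phi(z_i)/\sqrt n$ and $(z_i-x_i)/\sqrt n$, so that $\risk(W)=\norm{WF+R}_{\rm HS}^2$. Set
\[
 \Sigma=FF^*,\qquad T=(\Id-\gamma\Sigma)^{t/\gamma},\qquad
 \Delta(z)=\norm{(\Id+t\Sigma)^{-1/2}\phi(z)} .
\]
Note that $0\le T\le\Id$. Let $W_*$ be the head obtained by the same iteration from the initial value zero.

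\begin{lemma}[Trained heads]\label{lem:train}
The initial value $W_0$ leads to the head $W_*+W_0T$. For every bounded $V\colon\Hs\to\X_d$, the operator $E_V\coloneqq V-W_*-VT$ and the head $W_*$ satisfy:
\begin{enumerate}
\item $\norm{E_V}^2\le t\risk(V)$, and hence $\norm{W_*}\le\norm V+\sqrt{t\risk(V)}$.
\item $\norm{T\phi(z)}\le\Delta(z)$ and $\norm{E_V\phi(z)}^2\le2t\risk(V)\Delta(z)^2$.
\item $\risk(W_*)^{1/2}\le\risk(V)^{1/2}+\norm V\norm{TF}_{\rm HS}$.
\item If $F^*w=0$, then $Tw=w$ and $W_*w=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
One step maps $W-V$ to $(W-V)(\Id-\gamma\Sigma)-\gamma(VF+R)F^*$. The final head therefore satisfies
\[
 W-V=(W_0-V)T-(VF+R)F^*h(\Sigma),\qquad
 h(\sigma)=\gamma\sum_{0\le j<t/\gamma}(1-\gamma\sigma)^j .
\]
This gives the first claim and $E_V=(VF+R)F^*h(\Sigma)$. On the spectrum of $\Sigma$ we have $0\le h\le t$ and $\sigma h\le1$. Thus $\sigma h^2\le h\le2t/(1+t\sigma)$, and also $(1-\gamma\sigma)^{2t/\gamma}\le e^{-2t\sigma}\le1/(1+t\sigma)$. These bounds give (a) and (b). Part (c) follows from
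\[
 W_*F+R=(VF+R)(\Id-F^*h(\Sigma)F)-VTF,\qquad 0\le F^*h(\Sigma)F\le\Id .
\]
For (d), use $\Sigma w=0$ and $W_*=-RF^*h(\Sigma)$.
\end{proof}

By the lemma, $\Wo=\bar W+\Xi T$. Here $\Xi$ is a Gaussian matrix with $Jd$ rows, and $\bar W$ is deterministic with $\norm{\bar Ww}=\norm{W_*w}$. We use the seminorm and the root mean square residual
\begin{equation}\label{eq:res}
 \abs w_*=\bigl(\E\norm{\Wo w}^2\bigr)^{1/2}
 =\bigl(\norm{W_*w}^2+\norm{Tw}^2\bigr)^{1/2},\qquad
 \res(z)=\abs{\phi(z)}_* .
\end{equation}
Neither depends on $J$. So one head and two heads have the same expected residual at every point.

\subsection{Error analysis}

We first show that a Gaussian field with enough components is unlikely to be small anywhere on a set on which it is large in mean square.

\begin{lemma}[Small values]\label{lem:small}
Let $\Xi$ be a Gaussian matrix with $q\ge d$ rows. Let $\bar G\colon\R^d\to\R^q$ and $\psi\colon\R^d\to\Hs$ be $K$-Lipschitz, and put $G=\bar G+\Xi\psi$. Let $D$ be a subset of a ball of radius $r$, and assume $\norm{\bar G}+\norm\psi\ge a>0$ on $D$. Then, with an absolute constant $C_0$,
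\[
 \Prob\Bigl(\inf_{z\in D}\norm{G(z)}\le\eps\Bigr)
 \le\Bigl(\frac{3Kr}\eps\Bigr)^d\Bigl(\frac{C_0\eps}a\Bigr)^q
 \qquad\text{for }0<\eps\le Kr .
\]
\end{lemma}

\begin{proof}
The set $D$ is covered by at most $(3Kr/\eps)^d$ closed balls of radius $\eps/K$ with centers in $D$. Fix such a ball $B$ with center $z_0$. It suffices to prove $\Prob(\min_B\norm G\le\eps)\le(C_0\eps/a)^q$. In this proof $C$ denotes absolute constants.

Write $\psi(z_0)=bw$ with $b\ge0$ and $\norm w=1$, and let $\Pi$ be the projection onto $w^\perp$. The random variables
\[
 g=\Xi w,\qquad Z=\sup_{z\in B}\norm{\Xi\,\Pi(\psi(z)-\psi(z_0))}
\]
are independent. The set $S=\Pi(\psi(B)-\psi(z_0))$ lies in the ball of radius $\eps$ about zero. It is a $K$-Lipschitz image of $B$, so its Gaussian width is at most $\eps\sqrt d$ by the Sudakov--Fernique inequality. Chevet's inequality bounds $\E Z$ by $C(\operatorname{radius}(S)+\operatorname{width}(S)/\sqrt q)\le2C\eps$. Moreover, $Z$ is an $\eps/\sqrt q$-Lipschitz function of standard Gaussian variables, so Gaussian concentration gives $\E Z^q\le(C\eps)^q$. For these three inequalities see \cite[Chapters 5, 7 and 8]{Vershynin}.

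Put $u=2\eps+Z$ and condition on $Z$. If $\min_B\norm G\le\eps$, then
\begin{equation}\label{eq:cell}
 \norm{\bar G(z_0)+bg}\le2\eps+\eps\norm g+Z\le u(1+\norm g).
\end{equation}
For $j\ge1$, let $S_j$ be the set of all $g$ that satisfy \eqref{eq:cell} and $j-1\le\norm g<j$. On $S_j$ we have $\norm{\bar G(z_0)+bg}\le2uj$. If $S_j$ is not empty, it follows that
\[
 a\le\norm{\bar G(z_0)}+b\le4j\max\{u,b\},
\]
and $S_j$ lies in a ball of radius $\min\{j,2uj/b\}\le2uj/\max\{u,b\}\le8uj^2/a$. On $S_j$ the density of $g$ is at most $(q/2\pi)^{q/2}e^{-q(j-1)^2/2}$, and the unit ball of $\R^q$ has volume at most $(2\pi e/q)^{q/2}$. Hence the conditional probability of \eqref{eq:cell} is at most
\[
 \sum_{j\ge1}\Bigl(\frac{8\sqrt e\,u}a\,j^2e^{-(j-1)^2/2}\Bigr)^q
 \le\Bigl(\frac{Cu}a\Bigr)^q .
\]
Taking the expectation over $Z$ completes the proof.
\end{proof}

The next lemma transfers a growth estimate from an arbitrary reference head $V$ to the trained heads. We mainly need it for $f=\phi$.

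\begin{lemma}[Localization]\label{lem:local}
Let $J=2$, $\Lambda\ge1$, $e\ge0$, $x\in\X_d$ and $D\subseteq\X_d$. Let $f\colon\X_d\to\Hs$ be $\Lambda$-Lipschitz with $f(x)=\phi(x)$. Assume that some head $V$ satisfies
\begin{gather}
 \norm V\le\Lambda,\qquad t\risk(V)\le1/(4\Lambda^4),\label{eq:fit}\\
 \norm{V(f(z)-f(x))}\ge\norm{z-x}/\Lambda-e\quad\text{for all }z\in D.\label{eq:sep}
\end{gather}
Let $\beta\in(0,1)$, and let $\eps>0$ satisfy $\eps\ge e+\res(x)$. Then, with probability at least $1-\beta$,
\[
 \norm{z-x}\le C_1\Lambda^6\beta^{-1/d}\eps
 \quad\text{for all $z\in D$ with }\norm{\Wo f(z)}\le\eps ,
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $z\in D$ and $w=f(z)-f(x)$. Since $V=W_*+VT+E_V$ and $\norm{E_V}\le1/(2\Lambda^2)$,
\[
 \frac{\norm{z-x}}\Lambda-e\le\norm{Vw}\le2\Lambda\abs w_*+\frac{\norm{z-x}}{2\Lambda}.
\]
Thus $\abs{f(z)}_*\ge\abs w_*-\res(x)\ge\norm{z-x}/(4\Lambda^2)-\eps$. In particular,
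\[
 \abs{f(z)}_*\ge\norm{z-x}/(8\Lambda^2)\quad\text{if }\norm{z-x}\ge8\Lambda^2\eps .
\]
By Lemma~\ref{lem:train}(a), the maps $\bar G=\bar Wf$ and $\psi=Tf$ are $2\Lambda^2$-Lipschitz. Let $r_0\ge8\Lambda^2\eps$ and $r_j=2^jr_0$. Apply Lemma~\ref{lem:small} to $\{z\in D\mid r_j\le\norm{z-x}\le2r_j\}$, with $q=2d$ and $a=r_j/(8\Lambda^2)$. The probability that $\norm{\Wo f}\le\eps$ somewhere on this set is at most
\[
 \Bigl(\frac{12\Lambda^2r_j}\eps\Bigr)^d
 \Bigl(\frac{8C_0\Lambda^2\eps}{r_j}\Bigr)^{2d}
 =\Bigl(\frac{768\,C_0^2\Lambda^6\eps}{r_j}\Bigr)^d .
\]
The sum over $j\ge0$ is at most $\beta$ if $r_0=C_1\Lambda^6\beta^{-1/d}\eps$ with $C_1$ large enough.
\end{proof}

If $x$ is feasible in \eqref{eq:morozov}, then all feasible points lie in the tube
\[
 \tube(x)=\{z\in\X_d\mid\norm{\Ao z-\Ao x}\le2\delta\}.
\]

\begin{theorem}[Error estimate for two heads]\label{thm:oracle}
Let $J=2$, $x\in\X_d$, $\delta\ge0$ and $e>0$, and let $\phi$ be $\Lambda$-Lipschitz with $\Lambda\ge1$. Assume that some head $V$ satisfies \eqref{eq:fit} and
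\begin{equation}\label{eq:sep2}
 \norm{V\phi(z)-V\phi(x)}\ge\norm{z-x}/\Lambda-e\quad\text{for all }z\in\tube(x).
\end{equation}
Then the following holds with probability at least $1-\beta$. For all $y_\delta$ with $\norm{\Ao x-y_\delta}\le\delta$, problem \eqref{eq:morozov} has a solution, and every solution $x_\delta$ satisfies
\[
 \norm{x_\delta-x}\le C_2\Lambda^6\beta^{-2/d}\bigl(e+\res(x)+\sqrt\lambda\,\norm x\bigr).
\]
Here $C_2$ is an absolute constant. Moreover,
\begin{equation}\label{eq:resbound}
 \res(x)\le\norm{\nn_V(x)-x}+3\Lambda\,\Delta(x).
\end{equation}
\end{theorem}

\begin{proof}
We have $\norm{\Wo\phi(x)}\le\res(x)(1+\norm g)$ with $g\sim N(0,\Id/(2d))$ in $\R^{2d}$, and $\E(1+\norm g)^d\le C^d$ for an absolute $C\ge1$. By Markov's inequality, $\norm{\Wo\phi(x)}\le2C\beta^{-1/d}\res(x)$ with probability at least $1-\beta/2$. On this event, every $z$ with $\reg(z)\le\reg(x)$ satisfies
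\[
 \norm{\Wo\phi(z)}\le\eps\coloneqq e+2C\beta^{-1/d}\res(x)+\sqrt\lambda\,\norm x .
\]
Lemma~\ref{lem:local} with $f=\phi$, $D=\tube(x)$ and $\beta/2$ gives the stated bound for all feasible $z$ with $\reg(z)\le\reg(x)$. These points therefore form a compact set containing $x$, on which $\reg$ attains its minimum. Finally, \eqref{eq:resbound} follows from \eqref{eq:res}, the identity $W_*=V-VT-E_V$ and Lemma~\ref{lem:train}(b).
\end{proof}

A failure probability of $2^{-d}$ costs only a factor $4$. The case $\lambda=0$ is allowed, so no coercive term is needed. Condition \eqref{eq:sep2} holds, for example, if $\nn_V$ maps $\tube(x)$ into the ball of radius $e/2$ about $x$. It concerns what the architecture can express, and assumes nothing about the outcome of training. Note also that Lemma~\ref{lem:local} covers every feasible point with small residual, whichever algorithm has produced it.

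\begin{remark}[Partly random initialization]
Suppose that the initial head is $W_0\Pi$ for an orthogonal projection $\Pi$ on $\Hs$, and that $V=V\Pi$. Then the proofs of Lemma~\ref{lem:local} and Theorem~\ref{thm:oracle} remain valid with $\Pi T$ in place of $T$ in \eqref{eq:res} and in $\psi$. The neural tangent limit of training all layers \cite{Jacot,Lee} has this form, with $\phi$ the tangent features and $\Pi$ the projection onto those of the last layer. So the theorem applies to that limit whenever the tangent features are Lipschitz and such a $V$ exists.
\end{remark}

\section{Application}\label{sec:appl}

We now verify the hypotheses for the training strategy of \cite{HKT} and bound the residual at signals outside the training set.

\subsection{Training with truncated SVD perturbations}

Let $\Ao\ne0$ be compact. Let $\So_\alpha$ be its truncated SVD inverse, which keeps the singular values whose square is at least $\alpha$, and let $\Po_d$ be the orthogonal projection onto $\X_d$.

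\begin{assumption}\label{ass}\mbox{}
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item\label{a1} $M$ is a compact subset of the unit ball of $\X$. The signals $x,x_1,\dots,x_N$ are drawn independently from a probability measure $\mu$ on $M$.
\item\label{a2} There are levels $\norm\Ao^2\ge\alpha_1\ge\dots\ge\alpha_\ell>0$ with $\ran(\So_{\alpha_\ell})\subseteq\X_d$, and data $y_i$ with $\norm{y_i-\Ao x_i}\le\eta$. The $n=N(\ell+1)$ training inputs are
\[
 z_{i,0}=\Po_dx_i,\qquad z_{i,j}=\So_{\alpha_j}y_i\quad(1\le j\le\ell),
\]
and the target of $z_{i,j}$ is $\Po_dx_i$. The training set, the signal $x$ and the initial weights are independent.
\item\label{a3} Put $\Po=\So_{\alpha_1}\Ao$ and identify its range with $\R^m$. The features are
\[
 \phi(z)=\bigl(z,\ \chi(\Po z),\ \phi_0(z)\bigr),\qquad
 \chi(u)=\kappa\Bigl(\frac{(\cos\inner{\nu,u},\ \sin\inner{\nu,u})}{(1+\abs\nu)^{s+m}}\Bigr)_{\nu\in\mathbb Z^m,\ \abs\nu\le p},
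\]
with a gain $\kappa>0$ and integers $s,p\ge1$. The backbone $\phi_0$ is any fixed $\Lambda$-Lipschitz map from $\X_d$ into a separable Hilbert space, where $\Lambda\ge1$.
\end{enumerate}
\end{assumption}

\paragraph{Reconstruction error:}
Let $\err(x)$ be the supremum of $\norm{x_\delta-\Po_dx}$ over all $y_\delta$ with $\norm{\Ao\Po_dx-y_\delta}\le\delta$ and all solutions $x_\delta$ of \eqref{eq:morozov}. We set it to infinity if one of these problems has no solution. Thus $\delta$ includes the discretization error in the data, and $\norm{x_\delta-x}\le\err(x)+\norm{x-\Po_dx}$.

\paragraph{Reference heads:}
We have $\Po\Po_d=\Po$, $\Po\So_{\alpha_j}=\So_{\alpha_1}$ and $\norm{\So_\alpha}\le\alpha^{-1/2}$. Hence
\begin{equation}\label{eq:low}
 \norm{\Po z_{i,j}-\Po x_i}\le\frac\eta{\sqrt{\alpha_1}},\qquad
 \norm{\Po z-\Po x}\le\frac{2\delta}{\sqrt{\alpha_1}}\quad\text{for }z\in\tube(\Po_dx).
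\end{equation}
Let $g\colon\R^m\to\X$ be a trigonometric polynomial with frequencies $\abs\nu\le p$ and coefficients $\hat g_\nu$. Then $\Po_dg=U\chi$ for a matrix $U$, and the head $V_g=(-\Id,U,0)$ satisfies
\begin{equation}\label{eq:ref}
 \nn_{V_g}(z)=\Po_d\,g(\Po z),\qquad
 \norm{V_g}\le1+\frac1\kappa\Bigl(\sum_\nu(1+\abs\nu)^{2s+2m}\norm{\hat g_\nu}^2\Bigr)^{1/2}.
\end{equation}

\subsection{Convergence with two heads}

\begin{theorem}[Convergence]\label{thm:conv}
Let $J=2$, let Assumption~\ref{ass} hold, and let $\Ao$ be injective on $M$. Fix $\Lambda$, $\ell$, $s$ and $\eps\in(0,1)$. There are $t,\alpha_0>0$ such that for all levels $\alpha_0\ge\alpha_1\ge\dots\ge\alpha_\ell$ there are $p,\kappa,N_0,\delta_0>0$ with
\[
 \Prob\bigl(\err(x)\le\eps\bigr)\ge1-\eps
 \qquad\text{whenever $N\ge N_0$ and }\delta,\eta,\lambda\le\delta_0 .
\]
None of these parameters depends on $\X_d$ or on the backbone.
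\end{theorem}

\begin{proof}
Let $\theta\in(0,1)$, to be fixed at the end. The constants $C$ depend only on $\Lambda$, $\ell$ and $\eps$.

\emph{Step 1: the reference head.}
The set $M\cup\{\So_\alpha\Ao v\mid v\in M,\ \alpha>0\}$ is totally bounded, because $M$ is compact and the $\So_\alpha\Ao$ form an increasing sequence of orthogonal projections. Choose a $\theta$-net $v_1,\dots,v_K$ of this set and put $t=K/\theta^2$. Choose $e\in(0,\theta]$ with $te^2\le1/(4(2\Lambda)^4)$.

By compactness and injectivity there is $a>0$ such that $v,v'\in M$ and $\norm{\Ao v-\Ao v'}\le a$ imply $\norm{v-v'}\le e/4$. Put $\alpha_0=\min\{a^2/16,\norm\Ao^2\}$. Since
\[
 \norm{\Ao v-\Ao v'}\le\norm\Ao\norm{\Po v-\Po v'}+2\sqrt{\alpha_1},
\]
the same conclusion follows from $\norm{\Po v-\Po v'}\le a/(2\norm\Ao)$. Cover $\Po M$ by finitely many open balls of this radius with centers $\Po c_j$, where $c_j\in M$. A subordinate partition of unity $(\pi_j)$ satisfies $\norm{\sum_j\pi_j(\Po v)c_j-v}\le e/4$ on $M$. Approximating the $\pi_j$ uniformly on $\Po M\subset(-\pi,\pi)^m$ gives a trigonometric polynomial $g$ with $\norm{g(\Po v)-v}\le e/2$ on $M$. This fixes $p$.

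Let $V=V_g$. By \eqref{eq:low} and \eqref{eq:ref}, we have $\norm V\le2$ for large $\kappa$ and $\risk(V)\le e^2$ for small $\eta$. Then \eqref{eq:fit} holds with $2\Lambda$ in place of $\Lambda$, and $\norm{W_*}\le3$.

\emph{Step 2: the residual on the training signals.}
The matrix $\Sigma_0=\kappa^{-2}\E[\chi(\Po x)\chi(\Po x)^*]$ does not depend on $\kappa$. Let $k$ be its rank and $2c$ its smallest positive eigenvalue. Enlarge $\kappa$ so that $k\sigma\exp(-2t\sigma)\le\theta^2$ for all $\sigma\ge c\kappa^2$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $\Sigma$. The block of $\Sigma$ belonging to $\chi$ tends to $\kappa^2\Sigma_0$ in probability as $N\to\infty$ and $\eta\to0$. By interlacing, $\sigma_k\ge c\kappa^2$ with probability tending to one.

For small $\eta$, each $z_{i,j}$ is within $2\theta$ of some $\Po_dv_l$. Likewise, $\chi(\Po z_{i,j})$ is within $\theta$ of $\chi(\Po x_i)$, which lies in $\ran(\Sigma_0)$ almost surely. So all $\phi(z_{i,j})$ are within $5\Lambda\theta$ of one subspace of dimension at most $k+K$. This gives $\sum_{j>k+K}\sigma_j\le25\Lambda^2\theta^2$. Splitting the sum at $k$ and at $k+K$, we find
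\[
 \norm{TF}_{\rm HS}^2\le\sum_j\sigma_j\exp(-2t\sigma_j)
 \le\theta^2+K/t+25\Lambda^2\theta^2\le27\Lambda^2\theta^2 .
\]
The inputs $z_{i,0}$ equal their targets, so Lemma~\ref{lem:train}(c) yields
\begin{equation}\label{eq:insample}
 \frac1N\sum_{i=1}^N\res(\Po_dx_i)^2
 \le(\ell+1)\bigl(\risk(W_*)+\norm{TF}_{\rm HS}^2\bigr)\le C\theta^2 .
\end{equation}

\emph{Step 3: the residual at $x$.}
The function $\res\circ\Po_d$ has a Lipschitz constant that is bounded independently of the training set, of $\X_d$ and of the backbone. The empirical measure of the $x_i$ converges almost surely to $\mu$ in the Wasserstein distance on the compact set $M$. Thus \eqref{eq:insample} implies $\int\res(\Po_dv)\,d\mu(v)\le C\theta$ with probability tending to one. By Markov's inequality, for large $N$ and small $\eta$ we have, with probability at least $1-\eps/2$,
\[
 \res(\Po_dx)+\norm{\Wo\phi(\Po_dx)}\le C\theta .
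\]

\emph{Step 4: localization.}
Freeze the Fourier branch by setting $f(z)=(z,\chi(\Po x),\phi_0(z))$. Then $f$ is $2\Lambda$-Lipschitz, $f(\Po_dx)=\phi(\Po_dx)$ and $V(f(z)-f(\Po_dx))=\Po_dx-z$. So \eqref{eq:sep} holds at $\Po_dx$ with tolerance zero.

By \eqref{eq:res}, every column of $\Wo$ has mean square norm at most $10$. The number of columns belonging to $\chi$ is fixed. Hence, by \eqref{eq:low}, for small $\delta$ we have $\norm{\Wo f-\Wo\phi}\le\theta$ on $\tube(\Po_dx)$ with probability at least $1-\eps/4$. Let $\lambda\le\theta^2$. On the events above, every $z\in\tube(\Po_dx)$ with $\reg(z)\le\reg(\Po_dx)$ satisfies $\norm{\Wo f(z)}\le C\theta$. Apply Lemma~\ref{lem:local} with $\beta=\eps/4$, conditionally on $x$ and the training set. With total probability at least $1-\eps$, all these $z$ satisfy $\norm{z-\Po_dx}\le C\theta$. In particular, minimizers exist. It remains to choose $\theta$ with $C\theta\le\eps$.
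\end{proof}

For rates we need a quantitative bound on $\Delta$ at an unseen signal. The proof uses the exchangeability argument for ridge regression from \cite{MR}.

\begin{lemma}[Unseen signals]\label{lem:unseen}
Let Assumption~\ref{ass} hold, and let $K$ be an integer with $1\le K\le\beta N/4$. Suppose that $\phi(\Po_dM)$ lies within distance $\theta$ of a subspace of dimension at most $K$. Then, with probability at least $1-\beta$,
\[
 \Delta(\Po_dx)^2\le\frac4\beta\Bigl(\theta^2+\frac{(\ell+1)K}t\Bigr).
\]
\end{lemma}

\begin{proof}
Put $w_0=\phi(\Po_dx)$, $w_i=\phi(\Po_dx_i)$, $S=\sum_{i=0}^Nw_iw_i^*$, $\rho=n/t+N\theta^2/K$ and $h=\inner{w_0,(S+\rho)^{-1}w_0}$. Since $t\Sigma\ge\rho^{-1}\sum_{i=1}^Nw_iw_i^*$, the Sherman--Morrison formula gives $\Delta(\Po_dx)^2\le\rho h/(1-h)$. The eigenvalues of $S$ beyond the $K$ largest sum to at most $(N+1)\theta^2$. By exchangeability,
\[
 \E h=\frac{\E\tr\bigl(S(S+\rho)^{-1}\bigr)}{N+1}
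 \le\frac KN+\frac{\theta^2}\rho\le\frac{2K}N .
\]
With probability at least $1-\beta$ we thus have $h\le2K/(\beta N)\le1/2$, and then $\Delta(\Po_dx)^2\le4\rho K/(\beta N)$.
\end{proof}

\begin{theorem}[Convergence rate]\label{thm:rate}
Let $J=2$ and let Assumption~\ref{ass} hold with $\kappa=1$. Let $M$ be a compact $C^\infty$ submanifold of dimension $k\ge1$ on which $\Po$ is an embedding. Assume that $\phi_0$ and its derivatives up to order $s-1$ are $\Lambda$-Lipschitz, and let $\beta\in(0,1)$. There are $c,C>0$, depending only on $M$, $\Ao$, $\alpha_1$, $\ell$, $s$, $\Lambda$ and $\beta$, with the following property. If
\[
 0<\eta\le\delta\le1,\qquad p\ge1/\eta,\qquad t=c/\eta^2,\qquad N\ge8/\beta,
\]
then, with probability at least $1-\beta$,
\[
 \err(x)\le C\bigl(\delta+\eta^{2s/(2s+k)}+N^{-s/k}+\sqrt\lambda\,\bigr).
\]
\end{theorem}

\begin{proof}
Using a tubular neighborhood of $\Po M$ and a cutoff, extend the inverse of $\Po|_M$ to a smooth $2\pi$-periodic map $g\colon\R^m\to\X$. Its Fourier coefficients decay faster than any power. The partial Fourier sum $g_p$ therefore satisfies $\sup\norm{g-g_p}\le C\eta$, and $V=V_{g_p}$ has $\norm V\le C$. By \eqref{eq:low} and \eqref{eq:ref},
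\[
 \risk(V)\le C\eta^2,\qquad
 \norm{\nn_V(z)-\Po_dx}\le C\delta\quad\text{for }z\in\tube(\Po_dx).
\]
The derivatives of $\chi$ up to order $s$ are bounded independently of $p$. So for small $c$, the hypotheses of Theorem~\ref{thm:oracle} hold at $\Po_dx$ with $e=C\delta$ and a larger constant in place of $\Lambda$. With probability at least $1-\beta/2$ we obtain
\[
 \err(x)\le C\bigl(\delta+\Delta(\Po_dx)+\sqrt\lambda\,\bigr).
\]

In finitely many charts, cover $M$ by $O(h^{-k})$ cubes of side $h$. On each cube, a Taylor polynomial of degree $s-1$ approximates $\phi\circ\Po_d$ with error $O(h^s)$. The coefficients of all these polynomials span a space of dimension $O(h^{-k})$. Hence, for every $K\ge1$, the set $\phi(\Po_dM)$ lies within $CK^{-s/k}$ of a subspace of dimension at most $K$. (For small $K$, use the span of one of its points.) Apply Lemma~\ref{lem:unseen} with $\beta/2$ and
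\[
 K=\min\bigl\{\lfloor\beta N/8\rfloor,\ \lceil\eta^{-2k/(2s+k)}\rceil\bigr\}.
\]
It gives $\Delta(\Po_dx)\le C(N^{-s/k}+\eta^{2s/(2s+k)})$ with probability at least $1-\beta/2$.
\end{proof}

The embedding hypothesis holds for all small $\alpha_1$ if the problem is Lipschitz stable on $M$, that is, if $\norm{v-v'}\le C\norm{\Ao v-\Ao v'}$ there. This follows from $\norm{\Ao(\Id-\Po)}\le\sqrt{\alpha_1}$. The choice
\[
 \eta=\delta^{1+k/(2s)},\qquad N\ge\max\{\delta^{-k/s},8/\beta\},\qquad\lambda\le\delta^2
\]
then gives $\err(x)=O(\delta)$, which is the order of the smallest possible worst-case error on $M$. With $s=1$ this covers every Lipschitz backbone, including ReLU and ELU networks. If training uses the actual noise level $\eta=\delta$, the exponent is $2s/(2s+k)$, which approaches one for smooth backbones.

\subsection{Failure with one head}

Let $\X$ be infinite-dimensional, and let the spaces $\X_d$ be nested with dense union. We use a backbone $\phi_\omega$ with
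\begin{equation}\label{eq:gauss}
 \inner{\phi_\omega(z),\phi_\omega(z')}=\exp\bigl(-\omega^2\norm{z-z'}^2/2\bigr).
\end{equation}
It is the infinite-width limit of one layer of neurons $(\cos\inner{v,z},\sin\inner{v,z})$ with $v\sim N(0,\omega^2\Id)$ \cite{RR}. Its derivatives of every order are bounded independently of $d$, so Theorems~\ref{thm:conv} and \ref{thm:rate} apply to it.

We first show that a square system of sufficiently nonlinear random equations has approximate solutions.

\begin{lemma}[Approximate zeros]\label{lem:zeros}
For every $B>0$ there is $\vartheta>0$ with the following property. Let $0<r\le1/2$ and
\[
 \xi(\rho)=r^2\rho+e^{-\vartheta}(e^{\vartheta\rho}-1).
\]
Let $U$ be a continuous centered Gaussian field with values in $\R^d$, defined on the unit sphere of a subspace of $\R^d$ of codimension $o(d)$. Assume that its coordinates are independent and have covariance $\xi(\inner{h,h'})/d$. Then $\min_h\norm{b+U(h)}\to0$ in probability as $d\to\infty$, uniformly over deterministic $b$ with $\norm b\le B$.
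\end{lemma}

\begin{proof}
Write $\xi(\rho)=\xi_1\rho+\zeta(\rho)$ with $\zeta(\rho)=e^{-\vartheta}(e^{\vartheta\rho}-1-\vartheta\rho)\ge0$. Then $\zeta(u)/\zeta(1)=\E u^\nu$, where $\nu$ is a Poisson variable with parameter $\vartheta$ conditioned on $\nu\ge2$. Put $\Gamma=e^{4B^2}$, and choose $\vartheta$ so large that
\begin{equation}\label{eq:theta}
 \xi_1\le1/2\le\zeta(1),\qquad\Prob(\nu<4\Gamma+3)\le1/(4\Gamma+1).
\end{equation}
Note that $\xi(1)\le2$.

After a rotation, $b$ is a multiple of the first basis vector. Realize the first coordinate of $U$ as the sum of a random linear form and an independent field with covariance $\zeta/d$. Condition on the linear form, and restrict $h$ to a hyperplane on which it vanishes. This hyperplane has dimension $k=d-o(d)$. For fixed $\tau>0$ let
\[
 Z=\int\exp\Bigl(-\frac d{2\tau}\norm{b+U(h)}^2\Bigr)dh,
\]
where $dh$ is the uniform probability measure on the unit sphere of the hyperplane.

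\emph{Step 1: two moments.}
The integrand is a multiple of the $N(0,\tau\Id/d)$ density at $b+U(h)$. So its first and mixed second moments are multiples of Gaussian densities at zero, with all variances increased by $\tau/d$. This gives
\begin{equation}\label{eq:first}
 \E Z\ge(1+2/\tau)^{-d/2}e^{-dB^2}
\end{equation}
and
\[
 \frac{\E Z^2}{(\E Z)^2}
 =\E_\rho\Bigl[(1-a^2)^{-\frac{d-1}2}(1-c^2)^{-\frac12}
 \exp\Bigl(\frac{d\norm b^2}{\zeta(1)+\tau}\,\frac c{1+c}\Bigr)\Bigr].
\]
Here $a=\xi(\rho)/(\xi(1)+\tau)$ and $c=\zeta(\rho)/(\zeta(1)+\tau)$, and $\rho$ is the inner product of two independent uniform points. The density of $\rho$ is at most $\sqrt k\,(1-\rho^2)^{(k-3)/2}$. Put $f(\rho)=e^{4B^2c}/(1-a^2)$. There is a constant $C_\tau$, independent of $d$, such that $1\le f\le C_\tau$ and
\begin{equation}\label{eq:second}
 \frac{\E Z^2}{(\E Z)^2}\le C_\tau\sqrt k\int_{-1}^1f(\rho)^{d/2}(1-\rho^2)^{(k-3)/2}\,d\rho .
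\end{equation}

\emph{Step 2: we claim that $(1-\rho^2)f(\rho)\le1$.}
Let $u=\abs\rho$ and $w=\E u^\nu\le u^2$. We have $0\le c\le w$, and \eqref{eq:theta} gives $\abs a\le(u+w)/2$. Consequently,
\[
 1-a^2\ge1-u^2+\tfrac12(u^2-w),\qquad e^{4B^2c}\le1+\Gamma w .
\]
It therefore suffices to prove $4\Gamma(1-u)w\le u^2-w$. Since $u^2-w=(1-u)\E\sum_{i=2}^{\nu-1}u^i$, this follows from
\[
 \E\Bigl[\sum_{i=2}^{\nu-1}u^i-4\Gamma u^\nu\Bigr]\ge0 .
\]
The expression in brackets is at least $u^2$ if $\nu\ge4\Gamma+3$, and it is always at least $-4\Gamma u^2$. So the claim follows from \eqref{eq:theta}.

\emph{Step 3: concentration.}
By Step 2, the integrand in \eqref{eq:second} is at most $C_\tau^{(d-k+3)/2}=e^{o(d)}$. The Paley--Zygmund inequality gives $\Prob(Z\ge\E Z/2)\ge e^{-o(d)}$. Let $Y$ be the minimum of $\norm{b+U(h)}$ on the restricted sphere. Since $Z\le\exp(-dY^2/(2\tau))$, it follows from \eqref{eq:first} that
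\[
 \Prob(Y\le\eps_\tau)\ge e^{-o(d)},\qquad
 \eps_\tau^2\coloneqq\tau\bigl(\log(1+2/\tau)+2B^2+2\bigr).
\]
Now $Y$ is a $\sqrt{2/d}$-Lipschitz function of standard Gaussian variables. Hence it deviates from its median by more than $\eps$ with probability at most $2e^{-d\eps^2/4}$. The median is therefore at most $\eps_\tau+o(1)$, and $\Prob(Y>2\eps_\tau)\to0$. All bounds are uniform in $b$, and $\eps_\tau\to0$ as $\tau\to0$.
\end{proof}

Let $x_\delta^0$ be the element of smallest norm in $\{z\in\X\mid\norm{\Ao z-y_\delta}\le\delta\}$. This is classical Morozov regularization, without any learning.

\begin{theorem}[Failure of one head]\label{thm:one}
For all $B\ge1$ and $0<r\le1/2$ there is $\omega>0$ with the following property. Let $J=1$, and let \ref{a2} and \ref{a3} hold with $\phi_0=\phi_\omega$. Fix $\Po$, $\chi$, $\lambda>0$, a signal $x$ with $\norm x\le1$, and data with $\norm{\Ao x-y_\delta}<\delta$. For each $d$, take a deterministic training set whose inputs span a space of dimension $o(d)$, and any training time. Assume that
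\begin{equation}\label{eq:B}
 \sup\norm\chi\le B,\qquad\norm{W_*}\le B .
\end{equation}
Then, with probability tending to one as $d\to\infty$, every solution $x_\delta$ of \eqref{eq:morozov} satisfies
\[
 \norm{x_\delta-x_\delta^0}\le2r .
\]
\end{theorem}

\begin{proof}
Take $\vartheta$ from Lemma~\ref{lem:zeros} for the bound $(B+2)(B+3)$, and put $\omega=\sqrt\vartheta/r$. Move from $x_\delta^0$ slightly towards $x$ and approximate the result. This gives $z_0\in\bigcup_d\X_d$ with
\[
 \norm{\Ao z_0-y_\delta}<\delta,\qquad\norm{z_0}^2\le\norm{x_\delta^0}^2+r^2\le4 .
\]
As $\Ao$ is compact, there is a finite-dimensional space $L$ such that $\norm{\Ao(z_0+rh)-y_\delta}\le\delta$ for all unit vectors $h\perp L$. Let $E\subseteq\X_d$ consist of the vectors orthogonal to $L$, to $z_0$, to $\ran(\Po)$ and to all training inputs. Its codimension in $\X_d$ is $o(d)$.

For unit vectors $h\in E$, write $\phi(z_0+rh)=\bar\phi+\tilde\phi(h)$ with
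\begin{align*}
 \bar\phi&=\bigl(z_0,\ \chi(\Po z_0),\ e^{-\vartheta/2}\phi_\omega(z_0)\bigr),\\
 \tilde\phi(h)&=\bigl(rh,\ 0,\ \phi_\omega(z_0+rh)-e^{-\vartheta/2}\phi_\omega(z_0)\bigr).
\end{align*}
By \eqref{eq:gauss}, the last component of $\tilde\phi(h)$ is orthogonal to $\phi_\omega(v)$ for every $v\in\X_d$ with $v\perp E$. It follows that
\[
 F^*\tilde\phi(h)=0,\qquad\tilde\phi(h)\perp\bar\phi,\qquad
 \inner{\tilde\phi(h),\tilde\phi(h')}=\xi(\inner{h,h'}).
\]
Lemma~\ref{lem:train}(d) now shows that training changes the residual on this sphere only by a constant vector:
\[
 \Wo\phi(z_0+rh)=b+\Xi\tilde\phi(h),\qquad b=W_*\bar\phi+\Xi T\bar\phi .
\]
Since $\inner{T\bar\phi,\tilde\phi(h)}=\inner{\bar\phi,\tilde\phi(h)}=0$, the vector $b$ is independent of the field $\Xi\tilde\phi$. Also $\norm{\bar\phi}\le B+3$, so $\norm b\le(B+2)(B+3)$ with probability tending to one.

By Lemma~\ref{lem:zeros}, with probability tending to one there is a unit vector $h\in E$ with $\norm{\Wo\phi(z_0+rh)}^2<\lambda r^2$. The point $z_0+rh$ is feasible. Hence every solution satisfies
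\[
 \lambda\norm{x_\delta}^2\le\reg(z_0+rh)\le\lambda\bigl(\norm{x_\delta^0}^2+3r^2\bigr).
\]
Finally, $x_\delta^0$ is the projection of zero onto a convex set containing $x_\delta$. Therefore $\norm{x_\delta-x_\delta^0}^2\le\norm{x_\delta}^2-\norm{x_\delta^0}^2\le3r^2$.
\end{proof}

\paragraph{One head versus two:}
In the setting of Theorem~\ref{thm:rate}, Lemma~\ref{lem:train}(a) gives $\norm{W_*}\le\norm{V_{g_p}}+1$. So \eqref{eq:B} holds with a constant $B$ that is independent of the backbone and of $d$, $N$, $p$, $\eta$ and $\delta$. The condition on the span holds if $N=o(d)$, and for arbitrary $N$ if $M$ lies in a finite-dimensional subspace. A single frequency $\omega$ thus serves for all noise levels.

As $\delta\to0$, the classical solution $x_\delta^0$ converges to the projection of $x$ onto $\ker(\Ao)^\perp$ \cite{EHN,GHS}. Suppose that the signals in $M$ have kernel components of norm at least $4r$. For every small $\delta$ and every $\lambda>0$, one head then has error greater than $r$ with probability tending to one as $d\to\infty$. Two heads, with the same features, training set and training time, reach $\err(x)=O(\delta)$ uniformly in $d$ for the parameters given after Theorem~\ref{thm:rate}. In particular, Theorems~\ref{thm:oracle} and \ref{thm:rate} are false for $J=1$.

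\begin{remark}[Finite width]
Theorem~\ref{thm:one} carries over to finite random layers whose width is large enough, depending on $d$. Indeed, by continuity, the vector $h$ in the proof can be found with almost the same probability in a fixed finite subset of the sphere. For a fixed number of training steps, the law of the trained residual on this subset depends continuously on finitely many inner products of features. These converge to the values given by \eqref{eq:gauss} as the width grows.
\end{remark}

\paragraph{Scope:}
The analysis needs a dense output layer with independent Gaussian initial weights. It does not cover convolutional output layers or joint training of all layers at finite width, both of which are used in the experiments of \cite{HKT}. We do not prove that an iterative solver finds a global minimizer of \eqref{eq:morozov}. Theorem~\ref{thm:one} concerns the quadratic additional penalty and a particular backbone, and makes no claim about total variation. The constants, including $\omega$, have not been optimized.

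\section{Summary}\label{sec:summary}

We derived recovery guarantees for DD-Morozov regularization from gradient training of the output layer. With two independently initialized heads, a small residual at the true signal implies a small reconstruction error, provided that the architecture contains a suitable reference head. For truncated SVD training and the architecture of Assumption~\ref{ass}, this gives convergence to unseen signals on compact identifiable classes and the rate $O(\delta)$ on smooth Lipschitz stable manifolds, uniformly in the discretization. Convergence of the networks and total nonlinearity are not assumed. With one head, the same training can produce a regularizer whose minimizers stay close to the classical minimum norm solution.

\end{document}
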